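\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\MOS}{\textnormal{$\mathsf{C}_\Sigma$-\textsc{MOS}}}
\newcommand{\MOSDec}{\textnormal{$\mathsf{C}_\Sigma$-\textsc{MOS-Dec}}}
\newcommand{\AS}[1]{\textnormal{$#1$-\textsc{Agent-Sum}}}
\newcommand{\AT}{\textnormal{$3$-\textsc{Agent-Total}}}
\newcommand{\SH}{\textnormal{\textsc{Shifted Hitting}}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\pmax}{p_{\max}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\decprob}[3]{\begin{quote}#1\\ \textbf{Input:} #2\\ \textbf{Question:} #3\end{quote}}

\title{Individually Rational Scheduling for the Sum of Completion Times:\\ Three Machines Are Already Hard}
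\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study organizations that pool their identical machines to minimize the sum of completion times, subject to each organization doing at least as well as it could alone. Chen, Durand, and Hatschka solved this problem in polynomial time when both the number of machines and the largest processing time are constant. They left open whether, for unary input, a constant number of machines is enough.

We show that it is not, unless $\mathrm{P}=\mathrm{NP}$: the decision variant is strongly NP-complete for three organizations with one machine each. This is tight, since two organizations on any fixed number of machines can be handled in pseudo-polynomial time. The main step is a lower bound for classical multi-agent scheduling. It is strongly NP-complete to decide whether three agents sharing two identical machines can each keep their sum of completion times within a given budget.
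\end{abstract}

\section{Introduction}

In multi-organizational scheduling (MOS), several owners of machines and jobs agree on a common schedule~\cite{PRT}. An owner has reason to take part only if the schedule is \emph{individually rational}, that is, at least as good for it as the best schedule on its own machines. Chen, Durand, and Hatschka~\cite{CDH} examined the complexity of optimizing over such schedules, with all numbers written in unary.

Their results for few machines differ between the two objectives they consider. For the makespan, a dynamic program runs in polynomial time whenever the number $m$ of machines is fixed. For the sum of completion times, a problem they call \MOS, their dynamic program also needs the largest processing time $\pmax$ to be fixed. The reason is that no suitable order of the jobs is available, so the table has to count the remaining jobs of each length and owner.

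This may look like a weakness of the method. The jobs have no weights, deadlines, release dates, or precedence constraints. The number $k$ of organizations is at most $m$, so there are only constantly many bounds to respect. Moreover, for fixed $m$, any positive linear combination of the organizations' costs can be minimized by the usual dynamic program over machine loads, taking the jobs in Smith's order~\cite{Smith}. We show that the second parameter is nevertheless necessary.

\paragraph{Main contributions.}
We determine the complexity of \MOS\ for all fixed values of $k$ and $m$.
\begin{itemize}
\item[--] For all fixed $3\le k\le m$, the decision variant is strongly NP-complete (Theorem~\ref{thm:mos}). Unless $\mathrm{P}=\mathrm{NP}$, the problem is therefore not in XP with respect to $m$ or $k$. Both questions are open in~\cite[Table~1]{CDH}.
\item[--] If three agents have arbitrary budgets on their sums of completion times, strong NP-completeness holds on every fixed number $m\ge2$ of machines. This remains true if the third budget is replaced by a bound on the sum over all jobs (Theorem~\ref{thm:agents}).
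\item[--] The constants cannot be lowered. For fixed $k$ and $m$, a pseudo-polynomial algorithm exists whenever $k\le2$ or $m=1$ (Proposition~\ref{prop:dp}).
\end{itemize}
Table~\ref{tab} compares our results with the earlier ones. The proof of the lemma marked ($\star$) is in the appendix.

\paragraph{Related work.}
Pascual et al.~\cite{PRT} introduced MOS, and Cohen et al.~\cite{CCTW} considered organizations that care about their sum of completion times. The closest work is that of Chen et al.~\cite{CDH}, who show that \MOS\ is NP-hard and W[1]-hard with respect to $k$. Both of their reductions use an unbounded number of organizations and machines.

Scheduling with given budgets is known as multi-agent scheduling~\cite{book}. For two agents with sums of completion times on one machine, Agnetis et al.~\cite{AMPP} prove weak NP-hardness and give a pseudo-polynomial algorithm. Dynamic programs for parallel machines were developed by Zhao and Lu~\cite{ZL} for two-agent problems, and by Sadi et al.~\cite{SSB} for problems with an additional global objective. Our algorithm is of this standard kind, and we include it only to show tightness. In a related model with several sums of completion times, one per scenario, fixing the numbers of machines and scenarios does give a pseudo-polynomial algorithm~\cite{Bosman}. We know of no earlier strong NP-hardness result for a fixed number of agents with unweighted sums of completion times on a fixed number of identical machines, without further job constraints.

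Our reduction uses two familiar tools: packing several quantities into the digits of one number~\cite{GJ}, and writing a weighted sum of completion times as a quadratic form~\cite{Smith,EEI}. It starts from a problem in the spirit of the choice problems of Arkin et al.~\cite{Arkin}, whose hardness we derive from a theorem of de Berg and Khosravi~\cite{dBK}.

\section{Preliminaries}

We write $[z]=\{1,\dots,z\}$. As in~\cite{CDH}, all numbers are encoded in unary. In terms of binary encoding, our hardness results are thus strong NP-hardness results, and our algorithm is pseudo-polynomial.

\paragraph{Schedules and costs.}
There are $m$ identical machines and a set $J$ of $n$ jobs. Job $j$ needs one machine for $p_j\in\mathbb{N}$ consecutive time units, where $p_j\ge1$, and a machine runs one job at a time. For $X\subseteq J$, let $\cost(X)$ be the sum of the completion times of the jobs in $X$. Removing idle time delays no job, so we view a \emph{schedule} as one sequence of jobs per machine.

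\paragraph{Individual rationality.}
In an MOS instance, the jobs and machines are divided among $k$ organizations. Organization $O_i$ owns a set $J_i$ of jobs and at least one machine, so $k\le m$. Its \emph{local optimum} $\mathsf{OPT}_i$ is the least cost of $J_i$ when these jobs are scheduled alone on the machines of $O_i$. It is attained by list scheduling with the shortest jobs first. A schedule is \emph{individually rational} if $\cost(J_i)\le\mathsf{OPT}_i$ for all $i\in[k]$.

\paragraph{Central problems.}
\MOS\ asks for an individually rational schedule that minimizes $\cost(J)$. Its decision variant \MOSDec\ asks for one with $\cost(J)\le\tau$, for a given $\tau$. We also consider two problems in which the owners, now called \emph{agents}, have no machines and their budgets are part of the input.

\decprob{\AS{k}}{A number $m$, jobs $J=J_1\uplus\dots\uplus J_k$, and integers $Q_1,\dots,Q_k$.}{Is there a schedule with $\cost(J_i)\le Q_i$ for all $i\in[k]$?}

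\decprob{\AT}{A number $m$, jobs $J=A\uplus B\uplus C$, and integers $Q_A,Q_B,Q$.}{Is there a schedule with $\cost(A)\le Q_A$, $\cost(B)\le Q_B$, and $\cost(J)\le Q$?}

\noindent All three decision problems are clearly in NP.

\paragraph{Orderly schedules.}
A schedule is \emph{orderly} if it can be built by repeatedly picking an agent and appending one of its shortest unscheduled jobs to some machine. Orderly schedules can be searched by dynamic programming, and they suffice for two agents (Section~\ref{sec:alg}). They do not suffice for three.

\begin{example}\label{ex}
Consider the following schedule on two machines, where each job is given by its owner and its length:
\[
(A,104),\ (B,104),\ (C,100),\ (C,101)
\qquad\text{and}\qquad
(C,101),\ (A,100),\ (A,104),\ (A,104).
\]
The costs of $A,B,C$ are $1019$, $208$, and $818$. Take any schedule within these budgets. The positions of the jobs of $A,B,C$ sum to at most $10$, $2$, and $8$, respectively. Eight positions on two machines sum to at least $20$. Hence these bounds are tight and each machine has four jobs.

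The budget of $A$ allows only one pair in which a job of length $104$ precedes an $A$-job on its machine, and two of the three long $A$-jobs already form such a pair. So the machine of the $B$-job runs a long $A$-job, the $B$-job, and two $C$-jobs. The third $C$-job has position $8-3-4=1$. The budget of $C$ forces its short job into position $3$. Thus neither machine starts with a shortest job of an agent, and the schedule is not orderly.
\end{example}

\begin{table}[t]
\centering
\begin{tabular}{lll}
\toprule
Parameter & Chen et al.~\cite{CDH} & This paper\\
\midrule
$k$ & W[1]-hard, XP open & NP-complete for $k=3$ [T\ref{thm:mos}]\\
$m$ & open & NP-complete for $m=3$ [T\ref{thm:mos}], in P for $m\le2$ [P\ref{prop:dp}]\\
$\pmax+m$ & XP & $\pmax$ can be dropped if $k\le2$ [P\ref{prop:dp}]\\
\bottomrule
\end{tabular}
\caption{Complexity of \MOSDec\ under unary encoding.}\label{tab}
\end{table}

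\section{Minimizing the Sum of Completion Times}\label{sec:main}

\subsection{General Complexity}

Our main result is the following.

\begin{theorem}\label{thm:mos}
For all fixed $k$ and $m$ with $3\le k\le m$, \MOSDec\ with $k$ organizations and $m$ machines is strongly NP-complete. In particular, this holds for three organizations with one machine each.
\end{theorem}

We first prove hardness for given budgets, and then turn the budgets into local optima. The starting point is the following problem.

\decprob{\SH}{An integer $h\ge2$, a finite set $V$ of non-negative integers, and a family $\I$ of intervals $[\alpha,\beta]$ with integers $0\le\alpha<\beta$ and pairwise disjoint interiors.}{Is there a \emph{choice} $x=(x_v)_{v\in V}$, with $x_v\in\{v,v+h\}$, such that every interval in $\I$ contains some $x_v$?}

\begin{lemma}[$\star$]\label{lem:sh}
\SH\ is NP-hard under unary encoding.
\end{lemma}

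\begin{theorem}\label{thm:agents}
For every fixed $m\ge2$, both \AS{3} and \AT\ are strongly NP-complete on $m$ machines.
\end{theorem}

\begin{proof}
We reduce from \SH. The two reductions use the same jobs, owned by agents $A,B,C$, and differ only in the third budget.

\emph{The $B$-jobs will divide each machine into rounds. The number of $A$-jobs that remain after a round will follow the same convex curve on machines $1$ and $2$, but shifted by $h$ rounds. In a round $v\in V$, one of the two machines lies on the curve and the other lies just above it, which encodes $x_v$. Each $C$-job acts as a supporting line that touches the curve along one interval. It needs a machine that lies on the curve somewhere in this interval.}

\paragraph{The curve.}
Translate the instance so that all elements of $V$ and all endpoints exceed $2h+2$, and let $T$ be the largest of these numbers. Let $\I^+=\I\cup\{I',I''\}$, where $I'=[h,h+1]$ and $I''=[h+1,h+2]$. Let $Y$ be the set of endpoints of intervals in $\I^+$. For integers $t$, define
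\[
g(t)=2+|\{y\in Y: y>t\}|,\qquad G=g(0),\qquad R=T+hG+1,
\]
\[
\varphi(t)=\sum_{t'=t}^{R+h-1}g(t')\qquad(0\le t\le R+h).
\]
For $I=[\alpha,\beta]\in\I^+$, put $g_I=g(\alpha)\le G$ and $\theta_I=\varphi(\alpha)+g_I\alpha$. Note that $g_{I''}=g_{I'}-1$. The value $g(t)$ is larger than $g_I$ for $t<\alpha$, equal to $g_I$ for $\alpha\le t<\beta$, and smaller for $t\ge\beta$. Hence, for $0\le t\le R+h$,
\begin{equation}\label{eq:support}
\varphi(t)+g_It\ge\theta_I,\quad\text{with equality if and only if }t\in I.
\end{equation}
Since $R-\beta>hG$, we also have
\begin{equation}\label{eq:end}
\theta_I=\varphi(\beta)+g_I\beta\le(g_I-1)(R+h-\beta)+g_I\beta<g_IR.
\end{equation}

Let $M=GR$, $Z=\varphi(0)+M+|\I|$, and $K=mZ+1$. For $0\le r<R$, let $e_r=0$ if $r\le h+2$, let $e_r=\frac12$ if $r\in V$, and let $e_r=1$ otherwise. Define
\[
z_{r,1}=\varphi(r)+e_r,\qquad z_{r,2}=\varphi(r+h)+e_r,\qquad z_{r,i}=Z\quad(3\le i\le m).
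\]
These values lie in $[0,Z]$. Let $\zeta_r=\sum_i z_{r,i}$ and $\zeta_R=0$. The $\zeta_r$ are integers, and $K>\zeta_0>\dots>\zeta_R$ because $g\ge2$.

\paragraph{The jobs.}
Every job $j$ of $A$ or $B$ has a \emph{key} $u_j$ and a \emph{weight} $w_j$. These only serve to define and analyze the processing times.
\begin{itemize}
\item[--] For $r\in[R]$, agent $A$ owns $\zeta_{r-1}-\zeta_r$ jobs with key $2Kr$ and weight $1$. They form \emph{batch} $r$.
\item[--] For $0\le r<R$ and $i\in[m]$, agent $B$ owns a job $(r,i)$ with key $2Kr+K-2z_{r,i}$ and weight $K$. These $m$ jobs form \emph{round} $r$. Their keys are integers strictly between $2Kr$ and $2K(r+1)$.
\item[--] Agent $C$ owns $\nu_1+\nu_2$ jobs, where $\nu_1=2(Z-\varphi(0))$ and $\nu_2=2(Z-\varphi(h))$. Each has a \emph{type} in $\I^+$. There is one job of each type $I\in\I$, there are $2M$ jobs of type $I'$, and the rest have type $I''$. As $\nu_2\ge\nu_1=2M+2|\I|$, at least $2M$ jobs have type $I''$.
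\end{itemize}
For a job $j\in C$ of type $I$, write $g_j=g_I$ and $\theta_j=\theta_I$. For $M$ jobs of type $I'$ and $M$ jobs of type $I''$, let $t_j^*$ be the right endpoint of the type. For all other $C$-jobs, let it be the left endpoint. Put
\[
t^*=\sum_{j\in C}t_j^*,\qquad y^*=\sum_{j\in C}\varphi(t_j^*),\qquad \Theta=\sum_{j\in C}\frac{\varphi(t_j^*)}{g_j},
\]
\[
\lambda=G(y^*+1),\qquad E^*=\lfloor\lambda\Theta\rfloor+y^*.
\]
Job $j$ has processing time $p_j=L\ell_j+\Lambda s_j+c_j$, with digits
\[
(\ell_j,s_j,c_j)=
\begin{cases}
(2,\ w_ju_j,\ 0)&\text{if }j\in A\cup B,\\
(1,\ 0,\ \lceil\lambda/g_j\rceil)&\text{if }j\in C,
\end{cases}
\]
where $\Lambda=1+E^*+n\sum_jc_j$ and $L=\Lambda(1+n\sum_js_j)$.

Given a schedule and $X\subseteq J$, let $F_X$, $S_X$, and $E_X$ be the cost of $X$ when the same job sequences are run with processing times $\ell$, $s$, and $c$, respectively. Then
\begin{equation}\label{eq:digits}
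\cost(X)=LF_X+\Lambda S_X+E_X,\qquad E_X<\Lambda,\qquad \Lambda(S_X+1)\le L.
\end{equation}
Before setting the budgets, we describe the schedules that minimize
\[
\Phi=S_A+KS_B\qquad\text{and}\qquad\Psi=2F_A+2F_B+F_C.
\]

\paragraph{The structure of schedules.}
For $0\le r<R$, let $a_{r,i}$ be the number of jobs from batches $r+1,\dots,R$ on machine $i$. Then $\sum_ia_{r,i}=\zeta_r<K$. A schedule is \emph{layered} if every machine has exactly one job of each round and runs its $A$- and $B$-jobs in non-decreasing order of keys. In that case $a_{r,i}$ is the number of $A$-jobs that follow the job of round $r$ on machine $i$.

A layered schedule \emph{encodes} a choice $x$ if its machines can be numbered so that, for all $r$, job $(r,1)$ is on machine $1$, job $(r,2)$ is on machine $2$, $a_{r,i}=Z$ for $i\ge3$, and
\begin{equation}\label{eq:encode}
\bigl(a_{r,1}-\varphi(r),\ a_{r,2}-\varphi(r+h)\bigr)=
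\begin{cases}
(0,0)&\text{if }r\le h+2,\\
(0,1)&\text{if }r\in V\text{ and }x_r=r,\\
(1,0)&\text{if }r\in V\text{ and }x_r=r+h,\\
(1,1)&\text{otherwise.}
\end{cases}
\end{equation}
We always use this numbering for such a schedule. The prescribed values $a_{r,i}$ are non-negative, are non-increasing in $r$, and sum to $\zeta_r$. Hence every choice is encoded by some schedule, in which the $C$-jobs may be placed arbitrarily.

\begin{claim}\label{cl:phi}
A schedule minimizes $\Phi$ if and only if it encodes a choice.
\end{claim}

\begin{proof}
The $C$-jobs do not affect $\Phi$, so we ignore them. A job $j$ contributes $w_j^2u_j$ to $\Phi$, and $w_jw_{j'}u_j$ more for each later job $j'$ on its machine. Let $W_i(q)$ be the total weight of the jobs on machine $i$ with key at least $q$. Using $u_j\ge\min\{u_j,u_{j'}\}$, we obtain
\begin{equation}\label{eq:quad}
\Phi\ \ge\ \frac12\sum_jw_j^2u_j+\frac12\sum_{q=1}^{2KR}\sum_{i=1}^mW_i(q)^2,
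\end{equation}
with equality if and only if every machine is sorted by keys. For $2Kr<q\le2K(r+1)$ we have $W_i(q)=Kb_i(q)+a_{r,i}$, where $b_i(q)$ counts the $B$-jobs on machine $i$ with key at least $q$.

We first show that every minimizer is layered. Fix the machines of the $A$-jobs and a value $q$, and minimize $\sum_i(Kb_i+a_{r,i})^2$ over the integer vectors $b$ with the required sum. If $b_i\ge b_{i'}+2$, then $Kb_i+a_{r,i}$ exceeds $Kb_{i'}+a_{r,i'}$ by more than $K$, and moving one unit from $b_i$ to $b_{i'}$ is a strict improvement. So the entries of an optimal vector differ by at most one. Among such vectors, it is optimal to put the larger entries where $a_{r,i}$ is smallest.

One layered schedule achieves this for all $q$ at once: in each round $r$, it gives larger keys to machines with smaller $a_{r,i}$. Therefore a minimizer of $\Phi$ is sorted by keys, and for every $q$ its values $b_i(q)$ differ by at most one. For $q=2Kr+1$ they sum to $m(R-r)$, so all of them equal $R-r$. Thus the minimizer is layered.

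Now take a layered schedule in which machine $i$ has job $(r,\pi_r(i))$ of round $r$. The sum $\sum_ib_i(q)^2$ does not depend on the schedule, and
\[
\sum_{q=2Kr+1}^{2K(r+1)}b_i(q)=2K(R-1-r)+K-2z_{r,\pi_r(i)}.
\]
Expanding \eqref{eq:quad} and using $\sum_ia_{r,i}=\zeta_r$ gives
\[
\Phi=\Phi_0+K\sum_{r=0}^{R-1}\sum_{i=1}^m\bigl(a_{r,i}-z_{r,\pi_r(i)}\bigr)^2,
\]
where $\Phi_0$ is the same for all layered schedules. By integrality, the inner sum is at least $\frac12$ for $r\in V$, and it is at least $0$ otherwise. Schedules that encode a choice attain all these bounds, so they are minimizers.

Conversely, every minimizer attains these bounds. Since $\sum_ia_{r,i}=\zeta_r$, the machines of $(r,1)$ and $(r,2)$ then have counts as in \eqref{eq:encode}, and all other machines have count $Z$. It remains to check that these are the same two machines in every round. The machine of $(r,2)$ has count at most $\varphi(r+h)+1<\varphi(r+1)$, as $h\ge2$ and $g\ge2$. Counts do not increase with $r$, so this machine has job $(r+1,2)$. The machine of $(r,1)$ has count below $Z$, so it has job $(r+1,1)$.
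\end{proof}

Let $\ell(i)$ be the sum of $\ell_j$ over the jobs on machine $i$. In $\Psi$, the completion time of each job $j$ has coefficient $\ell_j$, so $\Psi=\frac12\sum_j\ell_j^2+\frac12\sum_i\ell(i)^2$. The average of the $\ell(i)$ is $2R+2Z$. In a schedule that encodes a choice, $\ell(i)$ is $2R+2a_{0,i}$ plus the number of $C$-jobs on machine $i$. Such a schedule therefore minimizes $\Psi$ over all schedules if and only if it has $\nu_1$ jobs of $C$ on machine $1$ and the other $\nu_2$ on machine $2$. We then call it \emph{regular}. By Claim~\ref{cl:phi}, the regular schedules are exactly those that minimize both $\Phi$ and $\Psi$.

For a $C$-job $j$ in a regular schedule, let $r_j$ be the number of $B$-jobs before it and $y_j$ the number of $A$-jobs after it on its machine. Let $t_j=r_j$ if $j$ is on machine $1$, and $t_j=r_j+h$ if it is on machine $2$. Then $E_A=\sum_{j\in C}c_jy_j$.

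\begin{claim}\label{cl:const}
There are integers $S_A^*,S_B^*,f_A,f_B$ such that every regular schedule satisfies
\[
S_A=S_A^*,\qquad S_B=S_B^*,\qquad F_A=f_A+\sum_{j\in C}y_j,\qquad F_B=f_B-\sum_{j\in C}t_j.
\]
\end{claim}

\begin{proof}
A job of batch $r$ or round $r$ contributes to the completion times of exactly $R-r$ jobs of $B$, whatever its machine. Hence $S_B$ is constant, and so is $S_A=\Phi-KS_B$. For the same reason, $F_B$ is a constant plus $\sum_{j\in C}(R-r_j)$, and $\sum_jr_j=\sum_jt_j-h\nu_2$.

The $A$-jobs contribute the constant $\sum_ia_{0,i}(a_{0,i}+1)$ to $F_A$. The $B$-jobs contribute $2r$ for each job of batch $r$, and the $C$-jobs contribute $\sum_jy_j$.
\end{proof}

\begin{claim}\label{cl:touch}
Consider a regular schedule with $\sum_jt_j=t^*$ and $\sum_jy_j=y^*$. Then $E_A\le E^*$ if and only if, for every $j\in C$, the value $t_j$ lies in the type of $j$ and $y_j=\varphi(t_j)$.
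\end{claim}

\begin{proof}
Consider the integer $d_j=y_j+g_jt_j-\theta_j$. If $r_j=R$, then $t_j\ge R$ lies outside the type of $j$, and $d_j>0$ by \eqref{eq:end}. Otherwise $j$ precedes the job of round $r_j$ on its machine $i$, so $y_j\ge a_{r_j,i}\ge\varphi(t_j)$ by \eqref{eq:encode}. In view of \eqref{eq:support}, we always have $d_j\ge0$, with equality exactly when $j$ satisfies the condition of the claim. Moreover, $\sum_jt_j=t^*$ and $\theta_j=\varphi(t_j^*)+g_jt_j^*$ give
\[
\sum_{j\in C}\frac{y_j}{g_j}=\Theta+\sum_{j\in C}\frac{d_j}{g_j}.
\]
If all $d_j$ are zero, then $E_A\le\sum_j(\lambda/g_j+1)y_j=\lambda\Theta+y^*$, and $E_A\le E^*$ by integrality. Otherwise $E_A\ge\lambda\Theta+\lambda/G=\lambda\Theta+y^*+1>E^*$.
\end{proof}

\paragraph{The budgets.}
Let $\Psi^*$ be the minimum of $\Psi$. Put $F_A^*=f_A+y^*$, $F_B^*=f_B-t^*$, and $F_C^*=\Psi^*-2F_A^*-2F_B^*$. We set
\begin{align*}
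Q_A&=LF_A^*+\Lambda S_A^*+E^*, & Q_C&=LF_C^*+L-1,\\
Q_B&=LF_B^*+\Lambda S_B^*+\Lambda-1, & Q&=L(F_A^*+F_B^*+F_C^*)+L-1.
\end{align*}
The instance of \AS{3} uses $Q_A,Q_B,Q_C$, and the instance of \AT\ uses $Q_A,Q_B,Q$. The value $\Psi^*$ and the constants of Claim~\ref{cl:const} can be read off a regular schedule for an arbitrary choice. The number of jobs and all numbers are polynomial in $T$, so the reduction takes polynomial time even with unary output.

We show that the budgets can be met if and only if $(h,V,\I)$ is a yes-instance.

\paragraph{(Only if).}
Take a schedule that meets the budgets. By \eqref{eq:digits}, $F_A\le F_A^*$ and $F_B\le F_B^*$. The third budget gives either $F_C\le F_C^*$ or $F_A+F_B+F_C\le F_A^*+F_B^*+F_C^*$. In both cases, a positive combination of the three inequalities reads $\Psi\le\Psi^*$. So all three are equalities and $\Psi$ is minimum.

The second digits now give $S_A\le S_A^*$ and $S_B\le S_B^*$. Since $S_A^*+KS_B^*$ is the minimum of $\Phi$, these are equalities too. Hence the schedule is regular and encodes a choice $x$. The last digit gives $E_A\le E^*$, and Claim~\ref{cl:const} gives $\sum_jy_j=y^*$ and $\sum_jt_j=t^*$.

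Let $j$ be the job of type $I\in\I$, and let $i\in\{1,2\}$ be its machine. By Claim~\ref{cl:touch}, $t_j\in I$ and $y_j=\varphi(t_j)$. In particular $h+2<r_j<R$, and $y_j\ge a_{r_j,i}\ge\varphi(t_j)$ forces $a_{r_j,i}=\varphi(t_j)$. By \eqref{eq:encode}, this means that $r_j\in V$ and $x_{r_j}=t_j\in I$. So $x$ hits every interval.

\paragraph{(If).}
Let $x$ hit every interval, and schedule $A\cup B$ so as to encode $x$. For each $I=[\alpha,\beta]\in\I$, pick $v\in V$ with $x_v\in I$ and put $\delta_I=x_v-\alpha$. Insert the job $j$ of type $I$ directly before $(v,1)$ if $x_v=v$, and directly before $(v,2)$ otherwise. Then $t_j=x_v$ and $y_j=\varphi(t_j)$.

The jobs of types $I'$ and $I''$ now correct the two sums. Let
\[
\xi'=\sum_{I\in\I}(g_{I'}-1-g_I)\delta_I,\qquad \xi''=\sum_{I\in\I}(g_I-g_{I'})\delta_I.
\]
Since $\sum_I\delta_I\le R$, we have $|\xi'|,|\xi''|\le M$. Moreover,
\begin{equation}\label{eq:slack}
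\xi'+\xi''+\sum_{I\in\I}\delta_I=0,\qquad g_{I'}\xi'+g_{I''}\xi''+\sum_{I\in\I}g_I\delta_I=0.
\end{equation}
Let $t_j$ be the right endpoint of the type for $M+\xi'$ jobs of type $I'$ and $M+\xi''$ jobs of type $I''$. Let it be the left endpoint for the other jobs of these types. Each such job has $t_j\in\{h,h+1,h+2\}$. By the first case of \eqref{eq:encode}, inserting it directly before $(t_j,1)$ or directly before $(t_j-h,2)$ realizes this value with $y_j=\varphi(t_j)$. As $\nu_1,\nu_2\ge|\I|$, we can choose the machines so that the schedule becomes regular.

The function $\varphi$ has slope $-g_I$ on $I$, so \eqref{eq:slack} gives $\sum_jt_j=t^*$ and $\sum_jy_j=y^*$. By Claim~\ref{cl:const} and $\Psi=\Psi^*$, the values $F_A,F_B,F_C,S_A,S_B$ equal their starred counterparts. By Claim~\ref{cl:touch}, $E_A\le E^*$. By \eqref{eq:digits}, all four budgets are met.
\end{proof}

In MOS we cannot choose the budgets. Individual rationality alone also cannot force the structure above, because the local schedules always satisfy it. We therefore use the global target to impose a common delay on the jobs, and add long jobs whose gain from cooperation makes up for this delay by a prescribed amount.

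\begin{proof}[Proof of Theorem~\ref{thm:mos}]
We reduce from \AT\ on $m\ge3$ machines. Let $P$ be the total processing time and $N=nP$. No cost exceeds $N$, so we may assume that all budgets lie in $[0,N]$. By symmetry, assume $|A|\le|B|$. For $X\in\{A,B\}$, let $P_X$ be the total processing time of $X$, and let $o_X$ be the least cost of $X$ alone on one machine.

\paragraph{Long jobs.}
Let $\mu=m(m-1)/2$ and $d=m^3N$. Define rational numbers $H_A,H_B$ by
\begin{align*}
\mu H_A&=(Q_A+P-o_A-mP_A)+(|A|+m)d,\\
\mu H_B&=(Q_B+P-o_B-mP_B)+(|B|+m)d+mH_A.
\end{align*}
Both are integer multiples of $1/\mu^2$. In each line, the first bracket lies in $[-(m+1)N,2N]$. This gives $H_A\ge m^2N$ and $\mu(H_B-H_A)\ge(m^3-m-3)N$. Hence
\begin{equation}\label{eq:gaps}
H_A>4N\qquad\text{and}\qquad H_B-H_A>4N.
\end{equation}
Add $m$ jobs of length $H_A$ to $A$ and $m$ jobs of length $H_B$ to $B$. Call the enlarged sets $A^+$, $B^+$, and $J^+$. A schedule of $J^+$ is \emph{closed} if every machine ends with a job of length $H_A$ followed by one of length $H_B$. In a closed schedule, the new jobs of $A^+$ cost $P+mH_A$, and those of $B^+$ cost $P+mH_A+mH_B$. Accordingly, let
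\[
Q_A^+=Q_A+P+mH_A,\quad Q_B^+=Q_B+P+mH_A+mH_B,\quad Q^+=Q+2P+2mH_A+mH_B.
\]

\begin{claim}\label{cl:closed}
Every schedule of $J^+$ with $\cost(J^+)<Q^++1$ is closed.
\end{claim}

\begin{proof}
Let $q_j$ be the position of job $j$ counted from the end of its machine, so that the total cost is $\sum_jp_jq_j$. The new jobs contribute $H_A\Sigma_1+(H_B-H_A)\Sigma_2$, where $\Sigma_1$ sums $q_j$ over all $2m$ new jobs and $\Sigma_2$ sums it over those of length $H_B$. Each position occurs at most $m$ times. Thus $\Sigma_1\ge3m$ and $\Sigma_2\ge m$, and both are equalities only in a closed schedule. Otherwise, by \eqref{eq:gaps}, the cost exceeds $2mH_A+mH_B+4N\ge Q^++1$.
\end{proof}

\paragraph{The organizations.}
Let $U=Q^++|J^+|d$. Let $\Gamma$ be the least multiple of $\mu^2$ that exceeds $2U|J^+|^2$, and let $D=\Gamma d$. Multiply all processing times in $J^+$ by $\Gamma$, and add $mD$ jobs of unit length.
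\begin{itemize}
\item[--] $O_1$ owns $A^+$ and one machine, and $O_2$ owns $B^+$ and one machine.
\item[--] Each of $O_4,\dots,O_k$ owns one unit job and one machine.
\item[--] $O_3$ owns $C$, the remaining unit jobs, and the remaining $m-k+1$ machines.
\end{itemize}
The target is $\tau=mD(D+1)/2+\Gamma U$. All processing times and $\tau$ are integers, and the instance has polynomial size in unary. We have $\mathsf{OPT}_1=\Gamma(o_A+mP_A+(\mu+m)H_A)$, and similarly for $O_2$. By the choice of $H_A$ and $H_B$, this means
\begin{equation}\label{eq:opt}
\mathsf{OPT}_1=\Gamma(Q_A^++|A^+|d),\qquad \mathsf{OPT}_2=\Gamma(Q_B^++|B^+|d).
\end{equation}
We show that this is a yes-instance if and only if the given instance is one.

\paragraph{(If).}
Extend a schedule that meets $Q_A,Q_B,Q$ to a closed schedule, scale it by $\Gamma$, and put $D$ unit jobs at the start of each machine. Let the jobs of $O_4,\dots,O_k$ go first on distinct machines. The total cost is at most $\tau$. By \eqref{eq:opt}, no organization other than possibly $O_3$ exceeds its local optimum. Organization $O_3$ has at least $m(D-1)$ unit jobs and at most $m-2$ machines. Using $D\ge3m+4$ and $D\ge\Gamma>2U$, we get
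\[
\mathsf{OPT}_3\ge\frac{m^2(D-1)^2}{2(m-2)}\ge\frac{(m+2)(D-1)^2}{2}\ge\frac{mD(D+1)}2+\frac{D^2}2>\tau.
\]
So the schedule is individually rational.

\paragraph{(Only if).}
Take an individually rational schedule of total cost at most $\tau$. The unit jobs cost at least $mD(D+1)/2$, the cost of filling the first $D$ time slots of every machine. Hence $\cost(J^+)\le\Gamma U$.

Suppose that a job of $J^+$ starts at time $D-\delta$ with $\delta>0$, and let $\eta=\min\{\delta,\Gamma\}$. This job blocks at least $\eta$ of the first $D$ slots of its machine. For each blocked slot, one unit job has to finish at time $D+1$ or later instead. The unit jobs thus exceed their lower bound by at least $\eta(\eta+1)/2$. So $\eta^2\le2\Gamma U<(\Gamma/|J^+|)^2$, and therefore $\delta=\eta<\Gamma/|J^+|$.

Hence every job of $J^+$ starts after time $D-\Gamma/|J^+|$. Delete the unit jobs, close the gaps, and undo the scaling. Write $\cost'$ for costs in the resulting schedule. Every non-empty $X\subseteq J^+$ satisfies
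\[
\cost(X)>\Gamma\bigl(\cost'(X)+|X|d-1\bigr).
\]
Together with \eqref{eq:opt} and $\cost(J^+)\le\Gamma U$, this yields
\[
\cost'(A^+)<Q_A^++1,\qquad\cost'(B^+)<Q_B^++1,\qquad\cost'(J^+)<Q^++1.
\]
By Claim~\ref{cl:closed}, the schedule is closed. After we remove the long jobs, the costs of $A$, $B$, and $J$ are integers below $Q_A+1$, $Q_B+1$, and $Q+1$, respectively. So the budgets are met.
\end{proof}

\subsection{Algorithmic Results}\label{sec:alg}

To see that the constants in both theorems are best possible, we show that the situation of Example~\ref{ex} needs three agents and two machines.

\begin{lemma}\label{lem:orderly}
Let $k\le2$ or $m=1$. For every schedule there is an orderly schedule in which no agent has a larger cost.
\end{lemma}

\begin{proof}
Among the schedules in which no agent has a larger cost, take one of least total cost. On each machine, the jobs of each agent appear in non-decreasing order of length. Otherwise, exchanging two of them would lower that agent's cost and raise no other. This settles the cases $m=1$ and $k=1$, so let $k=2$.

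We repeatedly remove the first remaining job of a machine, provided that it is a shortest remaining job of its agent. If all jobs get removed, the schedule is orderly. Suppose that we get stuck while agent $1$, say, still has jobs. Let $a$ be a shortest one, chosen to be the first remaining job of agent $1$ on its machine. Then $a$ is directly preceded by a remaining job $b'$ of agent $2$. Choose $b$ for agent $2$ in the same way. It is directly preceded by a remaining job $a'$ of agent $1$.

The first remaining job on the machine of $a$ belongs to agent $2$, is no longer than $b'$, and cannot be removed. Hence $p_{b'}>p_b$. Symmetrically, $p_{a'}>p_a$, so the four jobs are distinct. Exchange $b'$ with $a$ and $a'$ with $b$ in the full schedule. The cost of agent $1$ changes by $p_b-p_{b'}<0$, and that of agent $2$ by $p_a-p_{a'}<0$. This contradicts the choice of the schedule.
\end{proof}

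\begin{proposition}\label{prop:dp}
If $k\le2$ or $m=1$, then \AS{k} and \MOS\ can be solved in time $(n\pmax+1)^{O(k+m)}$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:orderly}, it suffices to list the cost vectors of orderly schedules. A state records the load of each machine and, for each agent, the number and the cost of its scheduled jobs. A transition appends the next shortest job of one agent to one machine. There are at most $(n\pmax+1)^m(n+1)^k(n^2\pmax+1)^k$ states, each with at most $km$ transitions. We compute all states reachable from the empty schedule. Among those in which all jobs are scheduled, we keep the ones that respect the budgets or local optima, and return one of least total cost.
\end{proof}

Hardness of \AS{3} extends to any larger number of agents, by adding agents whose budgets are never binding. We obtain the following classification.

\begin{corollary}
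Fix $k$ and $m$, and encode all numbers in unary. \AS{k} on $m$ machines is in P if $k\le2$ or $m=1$, and NP-complete otherwise. For $k\le m$, \MOSDec\ is in P if $k\le2$, and NP-complete otherwise.
\end{corollary}

\section{Conclusion}

Unless $\mathrm{P}=\mathrm{NP}$, the parameter $\pmax$ cannot be removed from the XP algorithm of Chen et al.~\cite{CDH} as soon as there are three organizations. This separates their two objectives in the opposite direction from the general case. With arbitrarily many machines, they show that the makespan problem is $\Theta_2^{\mathrm P}$-complete while the sum of completion times stays in NP. With three machines and unary input, the makespan problem is in P while the sum of completion times is NP-complete.

Our reduction needs three owners and many distinct processing times. It therefore does not settle \MOS\ for two organizations when $m$ is part of the input, or for constant $\pmax$. It also leaves open whether the problem is fixed-parameter tractable with respect to $\pmax+m$.

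\appendix
\section{Additional Material for Section~\ref{sec:main}}

\subsection{Proof of Lemma~\ref{lem:sh}}

\noindent\textbf{Lemma~\ref{lem:sh}.} \emph{\SH\ is NP-hard under unary encoding.}

\begin{proof}
De Berg and Khosravi~\cite{dBK} show that satisfiability is NP-complete for CNF formulas with at most three literals per clause that are given with a crossing-free drawing of the following kind. The variables are axis-parallel rectangles on the horizontal axis. Each clause is a rectangle that either lies above the axis and has only positive literals, or lies below it and has only negative literals. Vertical segments, called \emph{legs}, join each clause to its variables.

We replace each clause rectangle by its side facing the axis. Only the relative order of the coordinates matters, so we may stretch the drawing and use polynomially bounded integer coordinates. We may assume that every variable rectangle extends from row $-q$ to row $q$, where $q$ is the number of legs plus two. We may also assume that the legs on each side of a variable are at distance at least two from each other and from the corners.

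\paragraph{Switches and demands.}
We first build a system of pairwise disjoint vertical segments, called \emph{switches}, and horizontal segments with pairwise disjoint interiors, called \emph{demands}. A switch meets demands only in its ends. The task is to select one end of each switch so that every demand contains a selected end.

Every clause is a demand. Consider a variable whose rectangle has its left side in column $\kappa_0$ and its upper legs in columns $\kappa_1<\dots<\kappa_d$. Let $P_i=(\kappa_i+1,i+1)$ for $0\le i\le d$. Add a \emph{root} switch from $(\kappa_0+1,-1)$ to $P_0$. For each $i\in[d]$, add
\begin{itemize}
\item[--] a demand from $P_{i-1}$ to $(\kappa_i+1,i)$ and a switch from $(\kappa_i+1,i)$ to $P_i$, and
\item[--] a demand from $(\kappa_i,i+1)$ to $P_i$ and a \emph{leg switch} from $(\kappa_i,i+1)$ up to the clause of the $i$th leg.
\end{itemize}
Treat the lower legs in the mirrored way, starting from the lower end of the same root. The demands of this variable in rows above $i+1$ lie to the right of column $\kappa_i$, so the system has the stated form.

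If the root selects $P_0$, then all upper switches of the variable can select their upper ends. This serves its upper demands and all clauses in which it occurs positively. If the root does not select $P_0$, then the demands of the first kind imply, by induction, that no $P_i$ is selected. The demands of the second kind then force every upper leg switch to select its lower end, so none of them serves its clause. The lower side behaves symmetrically. Reading a variable as true when its root selects the upper end, we see that the system is solvable if and only if the formula is satisfiable.

\paragraph{Unit switches.}
Double all column numbers. Cut every switch of length $l$ into $l$ switches of length one, which now share ends. At each of the $l-1$ cut points $(x,y)$, add a demand from $(x,y)$ to $(x+1,y)$. This demand is disjoint from all others and can only be served at $(x,y)$. Hence at least $l-1$ of the $l$ unit switches select cut points, and at most one end of the original switch is selected. Conversely, either end can be selected while serving all cut points, by letting all unit switches select in the same direction. So solvability is preserved.

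\paragraph{From the plane to the line.}
Translate the system so that all coordinates are non-negative, and let $h\ge2$ exceed every column number. The map $(x,y)\mapsto x+hy$ is injective on the grid points with $0\le x<h$. It sends the ends of a unit switch to a pair $\{v,v+h\}$, and it sends the grid points of a demand to the integers of an interval. These intervals have positive length and pairwise disjoint interiors. We obtain an equivalent instance of \SH\ in which all numbers are polynomially bounded.
\end{proof}

\end{document}
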